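# Last Round Convergence by Game Design Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a system designer who wants no-regret learners to settle on a mixed strategy profile. Follow the regularized leader (FTRL) preserves volume and cycles around the mixed equilibria of zero-sum games, so known methods either steer the learners round by round or change their algorithm. We show that neither is needed. It is enough to add finitely many self-interested players, who run multiplicative weights in one fixed finite game. If the designer controls the payoffs, three such players make any number of FTRL learners converge to any prescribed mixed profile. Convergence holds from every initial condition, at a polynomial rate, and also for small constant step sizes. If the learners already play a zero-sum polymatrix game, the designer does not even have to know it. One set of added players makes them converge to a Nash equilibrium of every such game, while changing their payoffs by an arbitrarily small amount that vanishes in the limit. For two learners with a fully mixed equilibrium, we prove that zero-sum structure is also necessary.

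## 1 Introduction

Dinh, Bishop and Tran-Thanh [1] asked how a designer can bring a no-regret learner to a chosen mixed strategy. Examples include a desired pattern of use of a shared resource, or a desired distribution of attacks over decoy targets. Their solution has two stages. The designer first builds a zero-sum game in which the target is the learner's only minimax strategy. She then takes part in the game herself, using a special steering algorithm.

A designer would prefer to set the rules once and leave, and to do so in a system whose payoffs she did not choose. Two obstacles stand in the way.

**Mixed equilibria under regularized learning.** In zero-sum games with a fully mixed equilibrium, continuous-time FTRL is recurrent [2], and constant step sizes drive play towards the boundary [3]. In every finite game the FTRL flow preserves volume in the space of cumulative payoffs, and Flokas et al. [4] conclude that only strict equilibria are asymptotically stable. This suggests that no game can make all of its FTRL trajectories converge to one mixed equilibrium.

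**Limited control of the payoffs.** The method of [1] needs full control of the payoff matrix, and its authors ask what can be done when a ground truth game is already in place. The designer may then be able to change the payoffs only slightly. She may not know them at all.

We overcome both obstacles by adding *bystanders*. These are extra players who maximise their own payoffs with the multiplicative weights update (MWU). The volume lost by the learners as they converge is absorbed by the cumulative payoffs of one bystander, on actions that she eventually stops using.

### 1.1 Main Contributions

1. For every target profile we give a polymatrix game with three bystanders in which all players converge to a Nash equilibrium that extends the target (Theorem 5). The game does not depend on the regularizers, learning rates or initial conditions. The rate is polynomial, and no game can achieve an integrable rate. With only one added player, as in [1], the task is impossible (Claim 3).

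2. We give one family of bystanders that works for *every* zero-sum polymatrix game with given action sets (Theorem 7). Its construction uses neither the payoffs nor the equilibria. The learners converge to an exact equilibrium of the original game, with no assumption of uniqueness or full support.

3. We determine which fully mixed equilibria of two-player games bystanders can make attracting while restoring the payoffs in the limit. Provided each player's incentives depend on the opponent, this is possible exactly when the game is zero-sum up to strategic equivalence and scaling (Theorem 8).

### 1.2 Related Work

Earlier routes to last round convergence leave the standard dynamics. Optimistic methods modify the learners' update [5, 6]. The algorithm of [7], used in [1], needs a player who knows a minimax strategy and follows a special rule. Zhang, Du and Dong [8] study reachability for a controller who knows the game, the learning rules and the initial state, and Zhang et al. [9] steer learners with adaptive payments. Other work redesigns payoffs to enforce a pure profile [10], or to make a given equilibrium unique at least cost [11]. Uniqueness does not remove the cycles of [2]. Single-population replicator dynamics can emulate arbitrary systems [12], but there an action's payoff depends on the population's own strategy, so volume need not be preserved.

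We know of no earlier design that gives global convergence of unmodified FTRL to a prescribed mixed profile, or to equilibrium in an unknown zero-sum game. We prove global attraction and do not claim Lyapunov stability. Our limits also have unused best replies, a case that [4] sets aside.

Several tools are borrowed. We use the Fenchel coupling [13] as an energy, following the Hamiltonian view of zero-sum learning [14]. The three-player device in Section 4 imitates the cooling of a gas under a rising piston. We analyse it with virial identities, used as cross terms in the manner of hypocoercivity [15]. The trackers in Section 5 play the role of washout filters in control theory [16].

## 2 Preliminaries

In a finite game, let $g_k$ be the vector of expected payoffs of player $k$'s actions. Its entries are multi-affine functions of the other players' mixed strategies. Every such function comes from a finite game, so we specify games through the $g_k$.

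An FTRL player with regularizer $h$ keeps a score vector $\theta$ and plays
$$x=Q(\theta)=\operatorname*{argmax}_{x'}\{\langle\theta,x'\rangle-h(x')\}.$$
Her scores follow $\dot\theta=g$ in continuous time and $\theta^{n+1}=\theta^n+\eta_n g$ in discrete time. Scores are taken modulo a constant added to all of a player's actions, and initial scores are arbitrary.

Every regularizer is assumed to be strongly convex, Hölder continuous on the simplex with some exponent $\alpha\in(0,1]$, and $C^2$ on the relative interior of each face. This covers the entropic, Tsallis and Euclidean regularizers, and it makes $Q$ Lipschitz. MWU with learning rate $\beta>0$ is the case $h(x)=\beta^{-1}\sum_j x_j\log x_j$.

We write $C,c$ for positive constants that do not depend on time, and $f\asymp f'$ for $cf\le f'\le Cf$. Moving all the mass of action $j$ to action $l$ shows that
$$x_j(\theta_l-\theta_j)\le\max h-\min h.\tag{1}$$
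In particular, if the whole profile converges and total time is infinite, the limit is a Nash equilibrium.

The *Fenchel coupling* with a strategy $\bar x$ is
$$F=\langle\theta,x-\bar x\rangle-h(x)+h(\bar x).$$
As a function of $\theta$ it has gradient $x-\bar x$, and $\|x-\bar x\|^2\le CF$ [13].

Choose a reference action in the support of $\bar x$ and set its score to zero. For each other action $j$ in the support, put
$$z_j=x_j-\bar x_j,\qquad \pi_j=\theta_j-\partial_jh(\bar x),$$
where $\partial_j$ moves mass from the reference action to $j$. Let $m$ be the mass of $x$ outside the support. For several players we concatenate $z$ and $\pi$, and add up $F$ and $m$.

**Lemma 1.** *(i) On each set $\{F\le B\}$ we have $\|\pi\|^2\le CF$ and $F\le\langle z,\pi\rangle+Cm^\alpha$. (ii) If $x\to\bar x$, then $F\to0$ and $\pi\to0$.*

*Proof.* (i) If $F\le B$, then $\max_j\theta_j-\langle\theta,\bar x\rangle\le C$. So the scores in the support are bounded, and the others are bounded above.

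Comparing $x$ with points of the face near $\bar x$ gives $F\ge\langle\pi,\zeta\rangle-C\|\zeta\|^2$ for all small $\zeta$. Taking $\zeta=c\pi$ proves the first bound.

Next, obtain $\tilde x$ from $x$ by moving the mass outside the support to the reference action. Then
$$F\le\langle\theta,\tilde x-\bar x\rangle-h(\tilde x)+h(\bar x)+Cm^\alpha.$$
Convexity of $h$ on the face gives the second bound.

(ii) By (1), eventually $\theta_l-\theta_j\le C$ for all $l$ and all $j$ in the support. Hence $F$ is bounded, and (i) applies. ∎

**Lemma 2.** *Consider continuous-time FTRL in a finite game. Fix a vector $\bar g$ and a non-pure strategy $\bar x_k$ of some player $k$. The initial scores for which $x_k(t)\to\bar x_k$ and the full score vector satisfies $\theta(t)=t\bar g+O(1)$ form a null set.*

*Proof.* The vector field is Lipschitz, and no player's payoffs depend on her own scores. So the flow preserves Lebesgue measure, as in [4].

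Suppose the set had positive measure. By Lemma 1(ii) and Egorov's theorem, it would have a subset of positive measure on which the $O(1)$ bound is uniform and player $k$'s vector $\pi$ tends to zero uniformly along integer times. The images of this subset lie in boxes with bounded sides, at least one of which shrinks to zero. This is a contradiction. ∎

Applying Lemma 2 with $\bar g=g(\bar x)$ shows that, for any non-pure profile $\bar x$, almost every trajectory has $\int_0^\infty\|x(t)-\bar x\|\,dt=\infty$. Convergence to a mixed equilibrium therefore cannot have rate $O(t^{-\gamma})$ with $\gamma>1$ on a set of positive measure.

## 3 Problem Setting

There are $N$ *learners*, each with at least two actions. They run FTRL with regularizers that the designer does not know. The designer adds *bystanders*, who run MWU, and fixes their payoffs once. She takes no further part. We require the strategies of all players, including the bystanders, to converge.

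We consider two levels of control. In Section 4 the designer has a target profile $x^*$ and also chooses the learners' payoffs. In Section 5 the learners already play a game $\Gamma$, and she is restricted as follows.

**Definition 1.** An *extension* of $\Gamma$ is a finite game played by the learners and some bystanders. It is a *$\delta$-extension* if each learner's payoff always differs from her payoff in $\Gamma$ by at most $\delta$. A mixed profile of the bystanders is *neutral* if, when they play it, the learners' payoff functions are exactly those of $\Gamma$.

If play converges and the bystanders' limit is neutral, then the learners' limit is a Nash equilibrium of $\Gamma$.

## 4 Designing Games with a Globally Attracting Mixed Equilibrium

We begin by showing that the two-player format of [1] cannot work without active steering, even with general-sum payoffs.

**Claim 3.** *Let two players run MWU in continuous time in a finite game, and let $x^*$ be a fully mixed strategy of the first. From some initial scores, $x(t)$ does not converge to $x^*$.*

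*Proof.* Suppose that $x(t)\to x^*$ always. By Lemma 2, there is a trajectory along which $Z(t)=\int_0^t(x-x^*)$ is unbounded. Choose times $t_n$ such that $\|Z(t_n)\|\to\infty$ and the opponent's strategy tends to some $\bar y$. The first player's scores converge and have Lipschitz derivatives, so these derivatives tend to zero. She is therefore indifferent against $\bar y$.

Let $\langle b_k,x\rangle$ be the payoff of the opponent's action $k$. Let $I$ be the support of $\bar y$, and $I_0$ the set of best replies to $x^*$. Since $Z(t)=o(t)$, we have $I\subseteq I_0$. For $k\in I$ and $l\in I_0$, the quantity $\langle b_k-b_l,Z(t_n)\rangle$ is bounded if $l\in I$, and tends to $+\infty$ otherwise.

Project $Z(t_n)$ onto the space of zero-sum vectors orthogonal to $b_k-b_l$ for all $k,l\in I$. This changes it by a bounded amount. So for large $n$ the projection $\hat Z$ is nonzero, and for small $\sigma>0$ the best replies to $x'=x^*+\sigma\hat Z$ are exactly $I$.

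Thus $(x',\bar y)$ is a rest point of the replicator dynamics at which every unused action has a negative eigenvalue. Its stable subspace projects onto the coordinates of the unused actions. Its stable manifold therefore contains a fully mixed profile, from which $x(t)\to x'\ne x^*$. ∎

Both of our constructions rest on a group of three bystanders, which we call the *chamber*. It receives inputs $v_1,\dots,v_D\in[-1,1]$, which are affine functions of other players' strategies. Put $\mu=1/(4(D+1))$.

- The *piston* has actions on and off. She plays on with probability $\frac12+w$. We set $v_0=w$ and $v_{D+1}=2w$.
- The *inspector* has an idle action and actions $0,\dots,D$, which she plays with probabilities $y_0,\dots,y_D$. We set $a=\sum_jy_j$.
- The *timer* has actions on and off. She plays on with probability $p$.

Off and idle pay zero. The remaining payoffs are
$$\text{piston: }\ 2y_D-y_0-\mu p,\qquad\text{inspector's action }j:\ \ v_j-v_{j+1},\qquad\text{timer: }\ -a.$$
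The chamber's outputs are $\varphi_j=y_{j-1}-y_j$ for $1\le j\le D$. They satisfy $\sum_j|\varphi_j|\le2a$.

Let $\beta$ be the timer's learning rate. Then $\dot p=-\beta p(1-p)a$, so $p$ decreases, $|\dot p|\asymp pa$, and $\int|\dot p|\le1$.

A binary MWU player with rate $\beta'$ and score $\xi$ plays on with probability $\frac12+\tau_{\beta'}(\xi)$, where $\tau_{\beta'}(\xi)=\frac12\tanh(\beta'\xi/2)$. Her Fenchel coupling with the uniform strategy is $\int_0^\xi\tau_{\beta'}$. We write $\xi$ and $K$ for the piston's score and coupling.

Let $\Psi_j$ be the inspector's scores and $\beta_I$ her rate. Put
$$U=\beta_I^{-1}\log\Big(1+\sum_je^{\beta_I\Psi_j}\Big)=-\beta_I^{-1}\log(1-a).$$
Then $\Psi_j\le U$ and $a\le\beta_IU$. Also $U\le Ca$ whenever $U$ is bounded. Define
$$X_0=-\sum_j\Psi_j,\qquad X_{j+1}=X_j-\Psi_j,\qquad R=\sum_j(2U-\Psi_j).$$
We have $\dot X_j=v_j$. Since $R\ge\sum_j|\Psi_j|$, we also have $|X_j|\le2R$. The chamber's energy is
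$$G=K+U+\mu pX_0=K+(1-p/2)U+\mu pR\ \ge0.$$

One may picture $X$ as a particle with velocity $v$, which the inspector reflects at the walls of the cone $X_0\le X_1\le\dots\le X_D\le2X_0$. The piston has height $X_0$ and carries the load $\mu p$. Each collision lightens the load, and this removes energy if the piston is raised. The shape of the cone forces collisions to happen at such times.

**Lemma 4.** *Let $s=\int_0^tp$ and $V_0=(X_0-2X_1)\xi$.*

*(i) $\dot G\le-\sum_{j=1}^Dv_j\varphi_j-\mu|\dot p|R+|\dot p|G$.*

*(ii) If $G$ is bounded, then $|V_0|\le CR$ and $\dot V_0\ge\frac12G-C(v_1^2+a+aR)$.*

*(iii) If $G$ and all the integrals $\int_0^t\varphi_j$ are bounded, then $\int_0^ta=s/4+O(1)$ and $p\asymp e^{-\beta s/4}\asymp1/(1+t)$.*

*Proof.* (i) We have $\dot K=w(2y_D-y_0-\mu p)$ and
$$\dot U=\sum_{j=0}^Dy_j(v_j-v_{j+1})=w(y_0-2y_D)-\sum_{j=1}^Dv_j\varphi_j.$$
Hence $\dot G=-\sum_jv_j\varphi_j+\mu\dot pX_0$. Finally, $\mu X_0=\mu R-U/2$ and $U/2\le G$.

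(ii) The score $\xi$ is bounded, so $|V_0|\le CR$. Using $X_0-2X_1=2\Psi_0-X_0$, $\Psi_0\le U$ and $w\xi\ge K$, we obtain
$$\dot V_0=(w-2v_1)\xi+(X_0-2X_1)(2y_D-y_0-\mu p)\ge G-2U-2|v_1\xi|-12aR.$$
Since $U\le Ca$ and $\xi^2\le CK\le CG$, Young's inequality gives the claim.

(iii) The integrals $\int y_j$ differ from one another by bounded amounts. Since $\xi$ is bounded, $2\int y_D-\int y_0=\mu s+O(1)$. So each $\int y_j$ equals $\mu s+O(1)$, and $\int a=s/4+O(1)$.

The timer's score is a constant minus $\int a$, so $p\asymp e^{-\beta s/4}$. As $\dot s=p$, it follows that $\frac d{dt}e^{\beta s/4}\asymp1$. ∎

We can now define the game for a target $x^*$. Pure targets are trivial, so assume that $x^*$ is not pure. Form the learners' vector $z$ with respect to $x^*$, and number its coordinates $1,\dots,D$. Give the chamber the inputs $v_j=z_j$. A learner receives:

- $0$ for her reference action;
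- $\varphi_j$ for the action with coordinate $z_j$;
- $-1$ for each action outside the support of her target.

This is a polymatrix game with payoffs in $[-2,2]$.

**Theorem 5.** *Let $x^\circ$ be the profile in which the learners play $x^*$, the piston mixes uniformly, the inspector is idle and the timer is off. Fix any regularizers, learning rates and initial scores. Then there are $C,\gamma,\eta_0>0$ such that:*

*(i) in continuous time, the profile at time $t$ is within $C(1+t)^{-\gamma}$ of $x^\circ$;*

*(ii) in discrete time with any constant step $\eta\le\eta_0$, the profile in round $n$ is within $C(1+\eta n)^{-\gamma}$ of $x^\circ$.*

*Proof.* Let $F$ be the learners' coupling with $x^*$, and put $E=F+G$. It suffices to show that $E+p$ decays polynomially.

*Continuous time.* We have $\dot F=\langle z,\varphi\rangle-m$, so Lemma 4(i) gives
$$\dot E\le-\mu|\dot p|R+|\dot p|E.\tag{2}$$
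Thus $E\le e\,E(0)$. Since $\dot\pi=\varphi$ and $\pi$ is bounded, Lemma 4(iii) applies. Scores outside the support fall at unit speed, so (1) gives $m\le C/(1+t)\le Cp$.

By Lemma 1,
$$\frac d{dt}\sum_{j=1}^DX_j\pi_j=\langle z,\pi\rangle+\sum_jX_j\varphi_j\ge F-Cp^\alpha-4aR.$$
Also $v_1^2\le CF$. So for a large constant $\Lambda$, the function $V=V_0+\Lambda\sum_jX_j\pi_j$ satisfies
$$|V|\le CR,\qquad\dot V\ge\tfrac12E-C(a+aR+p^\alpha).\tag{3}$$

Define
$$L=E-\sigma pV+C_1p.\tag{4}$$
Because $pR\le CE$, we have $L\asymp E+p$ for small $\sigma$. Recall that $|\dot p|\asymp pa$. For small $\sigma$, the first term in (2) absorbs all the terms of order $\sigma paR$ in $\dot L$. For large $C_1$, the term $C_1\dot p$ absorbs all those of order $pa$. This leaves
$$\dot L\le-cpL+Cp^{1+\alpha}.$$
In the variable $s$, this reads $dL/ds\le-cL+Ce^{-\alpha\beta s/4}$. So $L$ decays exponentially in $s$, and hence polynomially in $t$.

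*Discrete time.* Write $\Delta$ for the change in one round, and let $\eta\le1$. Then $|\Delta p|\asymp\eta pa$. We bound the second-order terms in $\Delta E$ one at a time.

- For $F$, update the scores in the support first. The error is at most $C\eta^2a^2$. Lowering the other scores cannot then increase $F$.
- For $K$, the error is at most $C\eta^2(a+p)^2$.
- The Hessian of $U$ has norm at most $Ca$ throughout the step. So its error is at most $C\eta^2a\|v\|^2$.
- For $\mu pX_0$, the cross term is at most $C\eta^2pa$.

Since $a+\|v\|^2\le CE$, we obtain
$$\Delta E\le-\mu|\Delta p|R+|\Delta p|E+C\eta^2(aE+p^2).\tag{5}$$

Let $B=e(E^0+1)$, and suppose that $E^n\le B$ for all $n\le n_0$. The constants below depend on $B$, but not on $\eta$ or $n_0$. Up to round $n_0$, the proof of Lemma 4(iii) applies with sums in place of integrals. With $s^n=\sum_{k<n}\eta p^k$, it gives
$$\sum_{k<n}\eta a^k=s^n/4+O(1),\qquad p^n\asymp e^{-\beta s^n/4}\asymp(1+\eta n)^{-1}.\tag{6}$$
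As before, $m\le Cp$. The function $V$ is bilinear in the scores, so $\Delta V=\eta\dot V+O(\eta^2(a+p))$, where $\dot V$ obeys (3). Choosing $\sigma$ and $C_1$ as above yields
$$\Delta L\le(-c\eta p+C\eta^2a)L+C\eta p^{1+\alpha}.$$

By (6), for small $\eta$ the sum of the coefficients $-c\eta p+C\eta^2a$ over rounds $k,\dots,n-1$ is at most $1-\frac c2(s^n-s^k)$. Iterating therefore gives $L^n\le C(p^n)^\gamma$ for $n\le n_0$, with some $\gamma\in(0,1]$. Consequently
$$\sum_{n\le n_0}\eta(aE+p^2)\le C\sum_{n\le n_0}|\Delta p|\,p^{\gamma-1}+C\le C.$$
Now (5) gives $E^{n_0+1}\le e(E^0+C\eta)$, which is at most $B$ for small $\eta$. By induction, the bounds hold in all rounds. ∎

Multiplying all payoffs by $\eta$ has the same effect as using step size $\eta$. So part (ii) covers the unit-step FTRL of [1], once the designer makes the stakes small enough.

## 5 Last Round Convergence in Unknown Zero-Sum Games

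Now let the learners play a given game $\Gamma$ with payoff vectors $g(x)$. The game is *zero-sum polymatrix* if $g(x)=Ax$, where $A$ is skew-symmetric with zero diagonal blocks. Two-player zero-sum games are a special case.

Connecting the learners directly to the chamber would require knowing the equilibrium. We connect them instead to pairs of bystanders who damp each other's common motion. Volume preservation then forces the difference within each pair to grow, and the chamber removes that growth.

Number all the learners' actions $1,\dots,D$, and let $x_j$ be the probability of action $j$. Fix $\delta>0$ and $\kappa\ge1$, and put $\epsilon=\mu/(4(D+2\kappa))$. For each $j$ we add three binary bystanders:

- a *tracker*, who has score $\rho_j$ and plays on with probability $r_j$;
- two *twins*, who have scores $\xi_j^\pm$ and play on with probabilities $\frac12+w_j^\pm$.

Put $u_j=w_j^++w_j^-$, and add a chamber with inputs $v_j=w_j^+-w_j^-$. Off pays zero. The other payoffs are the right-hand sides of
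$$\dot\theta_j=g_j(x)-\delta u_j,\qquad\dot\rho_j=\delta u_j,\qquad\dot\xi_j^\pm=\delta(x_j-r_j)\pm\varphi_j-\epsilon p\,w_j^\mp.\tag{7}$$

This is a $\delta$-extension with $3D+3$ bystanders, and $\Gamma$ enters none of their payoffs. Any profile in which the twins mix uniformly is neutral. We assume that the bystanders' learning rates are within a factor $\kappa$ of each other.

For a learner profile $\bar x$, let $F_{\bar x}$ be the sum of the learners' couplings with $\bar x$ and the trackers' couplings with the probabilities $\bar x_j$. Let $T$ be the sum of the twins' couplings with the uniform strategy.

For pair $j$, with rates $\beta_j^\pm$, put
$$d_j=\xi_j^+-\xi_j^-,\qquad 1/\bar\beta_j=1/\beta_j^++1/\beta_j^-,\qquad\chi_j=\tau_{\bar\beta_j}(d_j).$$
Define
$$P_j=\int_0^{pX_j}\tau_{\bar\beta_j}(d_j-\epsilon q)\,dq,\qquad\Omega=\sum_j(w_j^+w_j^-+v_j\chi_j),$$
$$E_{\bar x}=F_{\bar x}+T+G-2\epsilon\sum_jP_j.$$

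**Lemma 6.** *We have $E_{\bar x}\asymp F_{\bar x}+T+G$ and $\Omega\ge0$. If $T$ is bounded, then $\Omega\ge cT$. Whenever $|\dot p|\ge\beta pa/2$,*
$$\dot E_{\bar x}\le\langle x-\bar x,g(x)\rangle-2\epsilon p\,\Omega-\tfrac\mu2|\dot p|R+2|\dot p|E_{\bar x}.\tag{8}$$

*Proof.* Since $|P_j|\le pR$, we have $|2\epsilon\sum_jP_j|\le G/2$. This proves the first claim, and also $G\le2E_{\bar x}$.

The $j$th term of $\Omega$ equals $\chi_j^2+(w_j^+-\chi_j)(w_j^-+\chi_j)$. There is a single number $b_j$ such that $\xi_j^\pm=\pm\bar\beta_jd_j/\beta_j^\pm+b_j$. When $b_j=0$ we have $w_j^\pm=\pm\chi_j$. By monotonicity, both factors in the product have the sign of $b_j$. So the term is nonnegative, and on bounded sets it is at least $c(d_j^2+b_j^2)$. This proves the claims about $\Omega$.

From (7),
$$\dot F_{\bar x}=\langle x-\bar x,g(x)\rangle-\delta\langle x-r,u\rangle,$$
$$\dot T=\delta\langle x-r,u\rangle+\sum_jv_j\varphi_j-2\epsilon p\sum_jw_j^+w_j^-,$$
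$$\dot d_j=2\varphi_j+\epsilon pv_j.$$
Also $\epsilon\,\partial P_j/\partial d_j=\chi_j-\tau_{\bar\beta_j}(d_j-\epsilon pX_j)$. Therefore
$$\dot P_j=pv_j\chi_j+\dot pX_j\,\tau_{\bar\beta_j}(d_j-\epsilon pX_j)+2\varphi_j\,\partial P_j/\partial d_j.$$

The middle term has size at most $|\dot p|R$. Since $\tau'_{\bar\beta_j}\le\bar\beta_j/4\le\kappa\beta/8$, we have $|\partial P_j/\partial d_j|\le\kappa\beta pR/4$. So the last terms sum to at most $\kappa\beta paR\le2\kappa|\dot p|R$ in size. Hence
$$\sum_j\dot P_j\ge p\sum_jv_j\chi_j-(D+2\kappa)|\dot p|R.$$
Combining these relations with Lemma 4(i) and $2\epsilon(D+2\kappa)=\mu/2$ gives (8). ∎

**Theorem 7.** *Let time be continuous, or discrete with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. The following hold for all regularizers of the learners and all initial scores.*

*(i) If $\Gamma$ is any zero-sum polymatrix game, then the strategies of all players converge. The bystanders' limit is neutral, and the learners' limit is a Nash equilibrium of $\Gamma$.*

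*(ii) If, in addition, the equilibrium of $\Gamma$ is unique and fully mixed, then in continuous time the distance to the limit is $O(t^{-\gamma})$ for some $\gamma>0$.*

*(iii) Let $\Gamma$ be any finite game with a profile $x^*$ such that, for some weights $\lambda_i\ge1$,*
$$\sum_i\lambda_i\langle g_i(x),x_i-x_i^*\rangle\le0\quad\text{for all }x.$$
*Replace each $r_j$ by the constant $x_j^*$, and divide learner $i$'s added payoff by $\lambda_i$. Then all players converge, the learners to $x^*$ and the bystanders to a neutral profile.*

*Proof.* We work in continuous time until the last step, and start with (i).

*Step 1: the timer turns off.* Suppose that $\int a<\infty$. Then $p$ stays bounded away from zero, so $\xi\to-\infty$ and $w\to-\frac12$. Hence $\sum_j\Psi_j=-X_0\to+\infty$ and $a\to1$, a contradiction. So $p\to0$, and (8) holds for all large $t$.

*Step 2: integral bounds.* The equilibria of $\Gamma$ are the solutions of the linear program that minimises $\sum_i\max_j(Ax)_{ij}$, where $j$ ranges over learner $i$'s actions. By skew-symmetry this program is its own dual. The Goldman–Tucker theorem [17] gives a strictly complementary pair of primal and dual solutions. Their average $x^*$ is an equilibrium at which every unused action is strictly worse than the used ones.

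Let $S$ be the support of $x^*$, and $m$ the mass of $x$ outside $S$. Skew-symmetry gives
$$\langle x-x^*,Ax\rangle=\langle x-x^*,Ax^*\rangle\le-cm.$$
By (8) and $\int|\dot p|\le1$, the energy $E_{x^*}$ is bounded and
$$\int m<\infty,\qquad\int pT<\infty,\qquad\int|\dot p|R<\infty.\tag{9}$$

We have $2\varphi_j=\frac d{dt}(d_j-\epsilon pX_j)+\epsilon\dot pX_j$, so $\int_0^t\varphi_j$ is bounded. Lemma 4(iii) gives $p\asymp1/(1+t)$.

Now multiply the differential inequality in Lemma 4(ii) by $p$ and integrate by parts. The product $pV_0$ is bounded, $v_1^2\le CT$, and $pa\asymp|\dot p|$. So (9) gives $\int pG<\infty$.

*Step 3: a stationary limit point.* We have shown that $\int(T+G)/(1+t)\,dt<\infty$. The function $T+G$ is Lipschitz in time. So there are times $t_n\to\infty$ such that $T+G\to0$ uniformly on the windows $[t_n,t_n+1]$. On these windows, $\xi^\pm$, $u$ and $\varphi$ tend to zero uniformly.

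Pass to a subsequence along which $x$ and $r$ converge uniformly on the windows. Integrating the third equation of (7) shows that the two limits agree. The second equation shows that they are constant in time. Call this constant $\bar x$.

The support of $\bar x$ is exactly $S$. It lies in $S$ because $\int m<\infty$. It contains $S$ because the trackers' couplings with $x^*$ are bounded, which keeps $r_j$ away from zero for $j\in S$.

By Lemma 1(ii), each learner's score differences within $S$ have the same limit at both ends of the windows. The first equation of (7) then shows that each learner's actions in $S$ earn equal payoffs against $\bar x$. Lemma 1(ii) also gives $F_{\bar x}(t_n)\to0$, so $E_{\bar x}(t_n)\to0$.

*Step 4: convergence.* The equal payoffs on $S$ imply
$$\langle x-\bar x,Ax\rangle=\langle x-\bar x,A\bar x\rangle\le Cm.$$
By (8), for $t\ge t_n$,
$$E_{\bar x}(t)\le e^2\Big(E_{\bar x}(t_n)+C\int_{t_n}^\infty m\Big).$$
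Hence $E_{\bar x}\to0$. So $x$ and $r$ tend to $\bar x$, the twins and the piston become uniform, and the inspector becomes idle. The bystanders' limit is neutral, so $\bar x$ is an equilibrium of $\Gamma$. This proves (i).

*Step 5: the rate.* Assume the hypotheses of (ii). Let $\zeta$ be the deviation of the scores of the learners, trackers and twins from their limits. The choice maps are $C^1$ with invertible derivatives there. So for large $t$,
$$\|\zeta\|^2\asymp F_{x^*}+T,\qquad\dot\zeta=J\zeta+o(\|\zeta\|)+O(a),$$
where $J$ is the linearisation of (7) with $p=0$ and $\varphi=0$.

Let $\Pi$ project onto the twins' scores. Consider a solution of the linear system on which $\Pi\zeta$ vanishes identically. As in Step 3, the deviations of $x$ and $r$ are equal and constant. The deviation of $x$ then leaves every learner indifferent, so it is zero by uniqueness of the equilibrium. Thus $\zeta=0$, and it follows that $\int_0^1\|\Pi e^{qJ}\zeta\|^2dq\ge c\|\zeta\|^2$ for every $\zeta$.

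Put $W=\int_0^1(1-q)\|\Pi e^{qJ}\zeta\|^2dq$. Its derivative along the linear system is $\int_0^1\|\Pi e^{qJ}\zeta\|^2dq-\|\Pi\zeta\|^2$. So for large $t$,
$$\dot W\ge c(F_{x^*}+T)-C(T+a).$$
With $E=E_{x^*}$ and $V=V_0+W$, we obtain
$$|V|\le C(R+E),\qquad\dot V\ge cE-C(\Omega+a+aR).$$
Define $L$ by (4). For small $\sigma$, the term $-2\epsilon p\Omega$ in (8) absorbs the new term in $\Omega$. The other terms are absorbed as in Theorem 5. Hence $\dot L\le-cpL+Cp^2$, which proves (ii).

*Step 6: a prescribed equilibrium.* Multiplying a learner's payoffs, scores and regularizer by $\lambda_i$ does not change her play. So in (iii) we may assume $\lambda_i=1$. Lemma 6 holds for $\bar x=x^*$ with the trackers' couplings omitted, and the first term of (8) is nonpositive. Steps 1 and 2 apply, apart from the bound on $\int m$, which is not needed. In Step 3 the limit is $x^*$, because $r=x^*$. So $E_{x^*}(t_n)\to0$, and (8) gives $E_{x^*}\to0$.

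*Step 7: discrete time.* Interpolate the scores linearly, giving round $n$ the duration $\eta_n$. The result solves the continuous-time equations up to an error $\nu(t)$, with $\|\nu\|\le C\eta_n$ during round $n$. Thus $\nu\to0$ and $\int\|\nu\|<\infty$.

The probability $p$ still decreases. Within a round, $a$ changes by a factor $1+O(\eta_n)$. So once $p$ is small and $t$ is large, $\beta pa/2\le|\dot p|\le Cpa$.

The partial derivatives of $E_{\bar x}$ and $pV_0$ with respect to all scores other than the timer's are at most $C(1+E_{\bar x})$. Each differential inequality for these functions therefore gains only a term $C\|\nu\|(1+E_{\bar x})$. Each integrated identity gains a bounded term, and the limits in Step 3 are unchanged. So the proofs of (i) and (iii) go through. ∎

Part (iii) lets a designer who knows the game choose any equilibrium of a zero-sum polymatrix game. It also applies to the central equilibrium of a harmonic game, which satisfies the hypothesis with equality [18].

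Finally, we show that for two learners the zero-sum assumption cannot be weakened. Let $x^*$ be a fully mixed equilibrium of a two-player game. In the coordinates of Section 2, the original dynamics are $\dot\pi_1=A_1z_2$ and $\dot\pi_2=A_2z_1$. We assume that $A_1$ and $A_2$ are nonzero.

**Theorem 8.** *The following are equivalent.*

*(a) $A_2=-\lambda A_1^\top$ for some $\lambda>0$.*

*(b) There are an extension, learning rates for the bystanders, and a neutral profile $\bar b$ with the following property. For all regularizers of the learners, continuous-time play converges to $(x^*,\bar b)$ from a set of initial scores of positive measure.*

*When these hold, one $\delta$-extension gives convergence from all initial scores, for any prescribed $\delta>0$.*

*Proof.* If (a) holds, then Theorem 7(iii) applies with weights proportional to $(\lambda,1)$. This gives (b) and the last assertion.

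Suppose that (a) fails. Consider the bilinear forms $f_1=\zeta_1^\top A_1\zeta_2$ and $f_2=\zeta_2^\top A_2\zeta_1$. We claim that $f_1f_2>0$ somewhere. Two nonzero linear forms whose product is never positive are proportional. So if $f_1f_2\le0$ everywhere, then near a point where both forms are nonzero, $f_2/f_1$ is independent of each argument. It is then a negative constant, which gives (a). This proves the claim.

Fix $\zeta_1,\zeta_2$ with $f_1f_2>0$. For $H_i=\zeta_i\zeta_i^\top$, the matrix
$$\begin{pmatrix}0&H_1A_1\\H_2A_2&0\end{pmatrix}$$
has the eigenvalue $\sqrt{f_1f_2}>0$. Add a small multiple of the identity to each $H_i$. The $H_i$ become positive definite, and the matrix keeps an eigenvalue with positive real part.

Take any extension and any neutral $\bar b$. We may assume that $(x^*,\bar b)$ is a Nash equilibrium, since otherwise no trajectory converges to it. Give learner $i$ the regularizer $z_i^\top H_i^{-1}z_i/(2M)$.

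Near $(x^*,\bar b)$, the strategies obey a smooth differential equation. The learners follow $\dot z_i=MH_i\dot\pi_i$, and the bystanders follow the replicator dynamics. By neutrality, the learners' diagonal block of the Jacobian is $M$ times the matrix above. Divide the Jacobian by $M$ and let $M\to\infty$. The bystanders' rows tend to zero. So for large $M$ the Jacobian has an eigenvalue with positive real part.

By the centre-stable manifold theorem [19], the orbits that stay near $(x^*,\bar b)$ lie in a submanifold of positive codimension. A convergent trajectory enters this submanifold at some integer time. In this region, scores and fully mixed profiles correspond diffeomorphically, and the flow on scores preserves measure. Hence the convergent initial scores form a null set, and (b) fails. ∎

## 6 Conclusion

Volume preservation does not prevent unmodified FTRL from converging globally to a mixed equilibrium. With full control of the payoffs, three added MWU players implement any target. With arbitrarily little control, and no knowledge of the payoffs, one fixed group of MWU players brings every zero-sum polymatrix game to equilibrium. For two learners with a fully mixed equilibrium, the zero-sum structure is necessary.

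The constructions rely on exact payoff ties and on expected-payoff feedback, and we have not optimised the exponent $\gamma$. Theorem 7 does not cover constant step sizes. It also answers the question of limited control by adding players, so it leaves open the complexity of the cheapest modification of a two-player matrix, raised in [1]. Two further questions are whether two bystanders suffice in Theorem 5, and which games with more than two learners admit a convergent extension.

## References

[1] L. C. Dinh, N. Bishop, L. Tran-Thanh. Exploiting no-regret algorithms in system design. arXiv:2007.11172, 2020.

[2] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA, 2018.

[3] J. P. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.

[4] L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. NeurIPS, 2020.

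[5] C. Daskalakis, I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. ITCS, 2019.

[6] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560, 2026.

[7] L. C. Dinh, L. Tran-Thanh, T.-D. Nguyen, A. B. Zemkoho. Last round convergence and no-instant regret in repeated games with asymmetric information. arXiv:2003.11727, 2020.

[8] H. Zhang, S. Du, R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.

[9] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

[10] Y. Ma, Y. Wu, X. Zhu. Game redesign in no-regret game playing. arXiv:2110.11763, 2021.

[11] Y. Wu, J. McMahan, Y. Chen, Y. Chen, X. Zhu, Q. Xie. Minimally modifying a Markov game to achieve any Nash equilibrium and value. arXiv:2311.00582, 2023.

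[12] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.

[13] P. Mertikopoulos, W. H. Sandholm. Learning in games via reinforcement and regularization. Mathematics of Operations Research, 2016.

[14] J. P. Bailey, G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. arXiv:1903.01720, 2019.

[15] C. Villani. Hypocoercivity. Memoirs of the American Mathematical Society, 2009.

[16] E. H. Abed, H. O. Wang, R. C. Chen. Stabilization of period doubling bifurcations and implications for control of chaos. Physica D, 1994.

[17] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[18] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, B. Pradelski. No-regret learning in harmonic games: extrapolation in the face of conflicting interests. NeurIPS, 2024.

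[19] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
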